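# On Long Monotone Steps in Potential Reduction for Linear Programming

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Anstreicher showed that, from any interior primal-dual pair of a linear program in $n$ variables, the potential function with parameter $q\ge n+\sqrt n$ can be lowered by a constant without worsening either objective. In this note the constant is replaced by $\min\{q-n,n\}$, for every $q\ge n+1$. Provided that neither objective is constant, the step strictly improves both, and it needs no centrality. It takes an expected $\tilde O(n^\omega)$ real arithmetic operations, where $\omega$ is any number above the exponent of matrix multiplication. Under Anstreicher's hypotheses the number of iterations falls from $O(\sqrt nL)$ to $O(L)$. The cost of a poorly centered start is governed by the average logarithmic deficit of the complementarity products, whereas direct use of the fastest known solvers pays for the largest. From a well-centered start we gain nothing in speed over those solvers, which serve as subroutines.

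## 1. INTRODUCTION

A potential reduction method for linear programming can begin at any interior pair $(x,s)$ of primal and dual solutions, but its steps need not improve the objective. Anstreicher (1991) removed this defect from the algorithm of Ye (1991) and Freund (1991). At the price of a projection, his step lowers the potential function of Tanabe (1988) and Todd and Ye (1990) by a constant and worsens neither objective. This gives $O(\sqrt nL)$ iterations when the initial potential is $O(\sqrt nL)$. He also proved that monotonicity strengthens the lower bound update, and predicted that it would help when the initial bound is very poor. Later monotone methods include those of Anstreicher (1993), Mizuno, Todd, and Tunçel (1994), and Renegar and Sondjaja (2014). None has an iteration bound below $O(\sqrt nL)$.

Progress on the arithmetic cost has been greater. Partial updating brings Ye's algorithm to $O(n^3L)$ operations [Anstreicher and Bosch (1992)]. Cohen, Lee, and Song (2021) and van den Brand (2020) reached about $n^\omega$ operations per digit of accuracy for the matrix multiplication exponent $\omega$ then known. Jiang, Kyng, and Zöcklein (2026) did so for every possible exponent. With $m$ equations, van den Brand et al. (2020, 2021) need about $nm+m^{5/2}$ operations per digit. [A strongly polynomial bound of $O(nm^2+m^{50})$, incomparable with these and with ours, is announced in arXiv:2612.15390.]

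The fast solvers follow the central path, and they are expensive to apply at an arbitrary pair. Let $\mu=x^Ts/n$, and call $\ell_j=\max\{0,\ln(\mu/x_js_j)\}$ the *depth* of variable $j$. To recover an exactly feasible pair by direct use of a solver, one runs it to a precision finer than the smallest product. For $m$ proportional to $n$, this costs about $n^\omega\max_j\ell_j$ operations. Anstreicher's hypothesis allows one depth to be of order $\sqrt nL$. The resulting bound, $n^{\omega+1/2}L$, is no better than that of his algorithm with fast projections.

Our purpose is to obtain the speed of these solvers from every interior pair, together with monotonicity. Assuming that neither objective is constant, we give a step that strictly improves both and lowers the potential by $\min\{q-n,n\}$. Its expected cost is $\tilde O(\min\{n^\omega,nm^{1.45}\})$. Up to logarithms, this is the cost of one dense projection when $m$ is proportional to $n$. The amortized cost of a unit of potential, for $q=2n$, is thus $\tilde O(n^{\omega-1})$. With the depths in decreasing order, the whole cost attributable to the start is

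$$\tilde O\Big(\sum_j j^{\omega-1}\ell_j\Big)\qquad\text{in place of}\qquad \tilde O(n^\omega\ell_1).$$

So $k$ badly centered variables cost about $k^\omega$ operations per digit, however large the program. We know of no earlier bound of this kind. Monotonicity also makes the iteration bound independent of the initial lower bound, for given initial centrality. Finally, for a program with a known bound on an optimal solution and no starting point, unequal feasibility tolerances can be met at a cost set by their average number of digits.

The step is not a Newton step, and we claim no new bound on the number of linear systems solved. We count operations on real numbers, not bits. From a well-centered start the method matches the $n^\omega$ bound up to logarithms, and for $n\gg m$ it is slower than the method of van den Brand et al.

Several ingredients have precedents. Raising the smallest products first comes from target following [Mizuno (1992); Jansen et al. (1996)]. Separating variables by size recalls Vavasis and Ye (1996), and rescaling by nearly nonnegative vectors recalls Chubanov (2015). Section 2 combines piecewise linear approximation [Hochbaum and Shanthikumar (1990)] with iterative refinement [Adil et al. (2019)]. Section 3 makes Anstreicher's monotonicity multiplier a variable, in the spirit of Ye, Todd, and Mizuno (1994).

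## 2. THE POTENTIAL FUNCTION AND CENTERING

We work with the problems

$$\text{LP}:\ \min\{c^Tx: Ax=b,\ x\ge0\},\qquad \text{LD}:\ \max\{b^T\pi: A^T\pi+s=c,\ s\ge0\},$$

where $A$ is $m\times n$ of rank $m$, and write $z^*$ for their optimal value. We assume that $b\neq0$ and that $c$ is not in the row space of $A$, since otherwise one objective is constant. Thus $1\le m<n$. An *interior pair* consists of feasible $x>0$ and $s>0$. Products, quotients and square roots of vectors are componentwise, $e$ is the vector of ones, and $\ln^+t=\max\{0,\ln t\}$.

Define the gap and the centrality measure by

$$\Delta=x^Ts,\qquad \Psi=n\ln(\Delta/n)-\sum_j\ln(x_js_j)\ge0.$$

The potential function is

$$G(x,s)=q\ln\Delta-\sum_j\ln(x_js_j)=(q-n)\ln\Delta+\Psi+n\ln n. \tag{2.1}$$

Arithmetic, comparisons, square roots, logarithms, exponentials and random samples have unit cost. The symbol $\tilde O$ hides powers of $\ln n$. Fix $\omega\le5/2$ strictly above the exponent of matrix multiplication, and put

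$$\gamma=\frac{5(\omega-1)}{2\omega},\qquad w_k=\min\{k^{\omega-1},m^\gamma\}. \tag{2.2}$$

For example, $\omega=2.372$ is allowed [Alman et al. (2025)], and then $\gamma<1.45$.

We use two known results without proof. First, for an $N\times m'$ matrix with $m'\le N$, orthonormal bases of the row and column spaces can be found in $O(Nm'^{\,\omega-1})$ operations. One selects independent vectors as in Ibarra, Moran, and Hui (1982) and factors their Gram matrix. The second result is the following.

**(S)** *Consider either a feasible linear program with $N$ variables confined to intervals and $m'\le N$ independent equations, or an $\ell_1$ regression problem with $N$ terms and $m'\le N$ unknowns. Suppose that the data, the reciprocal lengths of the intervals, and some optimal solution are bounded in absolute value by $R>N$. Then a point with error at most $1/R$ in the objective and the equations can be found, with probability at least $1/2$, in $\min\{N^\omega,Nm'+m'^{\,5/2}\}(\ln R)^{O(1)}$ operations.*

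The first bound is Theorem 1.1 of Jiang, Kyng, and Zöcklein (2026), after conversion to standard form. The second is given by the theorems on two-sided linear programs and on $\ell_1$ regression in van den Brand et al. (2021). If $m'\le\min\{N,m+1\}$, then

$$Nm'^{\,\omega-1}+\min\{N^\omega,Nm'+m'^{\,5/2}\}=O(Nw_N). \tag{2.3}$$

To see this, note that $\gamma\ge\omega-1\ge1$. Use the first term of the minimum when $N\le m^{5/(2\omega)}$, and the second otherwise.

Given a subspace $V\subseteq\mathbb R^N$, call $(x',s')$ a *translate* of $(x,s)$ if $x'-x\in V$ and $s'-s\in V^\perp$. For a positive diagonal matrix $D$, replacing $x,s,V$ by $D^{-1}x,Ds,D^{-1}V$ preserves products and translates. In particular, any positive pair can be rescaled so that $x=s$. Throughout, $N\le n+2$, and $V$ has codimension at most $m+1$ and is stored through a basis of $V^\perp$.

For $\mu>0$, let

$$\Theta(x,s)=\sum_j\phi(x_js_j/\mu),\qquad \phi(t)=t-1-\ln t.$$

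Our first task is to center a pair whose products are already comparable.

**PROPOSITION 2.1.** *Let $x,s>0$ satisfy $n^{-C}\le x_js_j/\mu\le n^C$ for all $j$, where $C$ is a constant. In an expected $\tilde O(Nw_N)$ operations one can find a positive translate with $\Theta\le1/100$. All its products lie in $[0.85\mu,1.15\mu]$.*

*Proof.* The last assertion holds because $\phi(0.85)$ and $\phi(1.15)$ exceed $1/100$. We describe a round that multiplies $\Theta$ by at most $3/4$ whenever $\Theta>1/100$, and divides no coordinate by more than 3. Then $O(\ln n)$ rounds suffice. Write $a=xs/\mu$. Since $a_j\le2(\Theta+1)$, all $a_j$ and $1/a_j$ remain polynomially bounded in $n$.

For a positive translate $(x(e+\sigma),s(e+\tau))$, orthogonality gives $\sum_j a_j\sigma_j\tau_j=0$. Its value of $\Theta$ is therefore

$$\Theta'=\Theta+\sum_jf_j(\sigma_j)+\sum_jf_j(\tau_j),\qquad f_j(t)=a_jt-\ln(1+t). \tag{2.4}$$

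The central path supplies a positive translate with $\Theta'=0$ [Megiddo (1989)]. Its vectors $\sigma^*,\tau^*$ satisfy

$$\sum_ja_j\big[(1+\sigma_j^*)+(1+\tau_j^*)\big]=N+\sum_ja_j.$$

We can thus choose an integer $J=O(\ln n)$ such that $4^J\ge1600N$ and all $\sigma^*_j,\tau^*_j$ lie in $(-1,2^J]$.

Let $\tilde f_j$ interpolate $f_j$ linearly on $I=[-1/2,2^J]$. The nodes are $0$ and those points $\pm2^i$, $i\ge-J$, that belong to $I$. Extend $\tilde f_j$ with slope $-M$ to the left and $M$ to the right, where $M=6(\Theta+1)$. Since $-3\le f_j'\le M$ on $[-2/3,\infty)$, the function $\tilde f_j$ is convex, and $\tilde f_j\ge f_j$ on that interval. We claim that

$$\tilde f_j(t/2)\le f_j(t)/2+4^{-J}\qquad(-1<t\le2^J). \tag{2.5}$$

If $|t|\ge2^{-J}$, there is a node $t'$ between $t/2$ and $t$. Both functions are convex and vanish at zero, so

$$\tilde f_j(t/2)\le\frac{t}{2t'}f_j(t')\le\frac{f_j(t)}2.$$

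If $|t|<2^{-J}$, write $f_j(t)=(a_j-1)t+\phi(1+t)$. The linear part is interpolated exactly, and $0\le\phi(1+t)\le t^2$ for $|t|\le1/2$. This proves (2.5).

Minimize $F(\sigma)=\sum_j\tilde f_j(\sigma_j)$ subject to $x\sigma\in V$, and $F(\tau)$ subject to $s\tau\in V^\perp$, each to within $1/1600$. We have $F(0)=0$ and

$$\tilde f_j(t)\ge-\phi(a_j)+M\operatorname{dist}(t,I).$$

Hence every coordinate of either solution is within $1/6$ of $I$, and so is at least $-2/3$. Comparing the solutions with $\sigma^*/2$ and $\tau^*/2$, we obtain from (2.4) and (2.5) that

$$\Theta'\le\Theta/2+1/400\le3\Theta/4.$$

It remains to carry out the minimizations. Describe each subspace by a matrix with $m'=\dim V^\perp$ orthonormal columns. In the first problem, restrict $\sigma_j$ to $[-1,2^J+1]$ and introduce one bounded variable for each linear piece. This gives a program with $O(NJ)$ variables and $m'$ equations. In the second, the extreme slopes of $\tilde f_j$ are opposite, so $\tilde f_j$ is a constant plus a nonnegative combination of distances to nodes. This gives an $\ell_1$ regression with $O(NJ)$ terms and $m'$ unknowns.

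Both problems fall under (S) with $R=n^{O(1)}$. Projecting the computed $\sigma$ onto its subspace makes the equations exact. Because $F$ has Lipschitz constant $M\sqrt N$, the required accuracy survives if $R$ is a large enough power of $n$. We test that $\sigma,\tau\ge-2e/3$ and $\Theta'\le3\Theta/4$, and repeat the round on failure. The expected number of attempts is bounded, and (2.3) gives the cost. ∎

## 3. MONOTONICITY

We now enlarge the problem by two variables, in such a way that every positive translate in the larger problem improves both objectives in the original one.

Given an interior pair, set

$$D=\operatorname{diag}\sqrt{x/s},\qquad u=\sqrt{xs},\qquad V=\ker(AD).$$

The feasible pairs are the nonnegative pairs $(D(u+p),D^{-1}(u+r))$ with $p\in V$ and $r\in V^\perp$. Such a move changes the primal objective by $u^Tp$ and the dual objective by $-u^Tr$. Write

$$u=\alpha g+\beta h,\qquad g\in V,\quad h\in V^\perp,\quad \|g\|=\|h\|=1.$$

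Our assumptions on $c$ and $b$ allow us to take $\alpha,\beta>0$. In $\mathbb R^{n+2}$ define

$$\begin{aligned}\hat V&=\{(p,\,-g^Tp,\;h^Tp):p\in V+\mathbb Rh\},\\ \hat V^\perp&=\{(r,\;g^Tr,\,-h^Tr):r\in V^\perp+\mathbb Rg\}.\end{aligned} \tag{3.1}$$

For such $p$ and $r$ we have $p^Tr=(g^Tp)(g^Tr)+(h^Tp)(h^Tr)$. The two spaces are therefore orthogonal. Their dimensions are $n-m+1$ and $m+1$, so they are indeed complements.

The pair with both members equal to $(u,0,0)$ has an explicit positive translate. Take $\eta=\frac12\min_ju_j$ and $p=-r=\eta(h-g)$. All four new coordinates equal $\eta$, and the products $\hat v_j$ satisfy

$$u_j^2/2\le\hat v_j=u_j^2-p_j^2\le u_j^2\quad(j\le n),\qquad \hat v_{n+1}=\hat v_{n+2}=\eta^2. \tag{3.2}$$

We call this translate the *lifted pair*.

**PROPOSITION 3.1.** *Let a positive translate of the lifted pair have products $v_1,\dots,v_{n+2}$. In $O(nw_n)$ operations one obtains an interior pair $(x^+,s^+)$, with dual vector $\pi^+$, and a number $\rho\ge1$ such that*

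$$x_j^+s_j^+=\frac{v_j}\rho\quad(j\le n),\qquad c^Tx-c^Tx^+\ge\frac{v_{n+1}}\rho,\qquad b^T\pi^+-b^T\pi\ge\frac{v_{n+2}}\rho.$$

*Proof.* Write the translate as $(u+p,\xi_1,\xi_2)$ and $(u+r,\zeta_1,\zeta_2)$, with the last coordinates as in (3.1). Put $\kappa=\xi_2/\beta$ and $\lambda=\zeta_1/\alpha$, both positive. Then $p-\kappa u\in V$ and $r-\lambda u\in V^\perp$. Consequently

$$x^+=\frac{D(u+p)}{1+\kappa},\qquad s^+=\frac{D^{-1}(u+r)}{1+\lambda}$$

form an interior pair. Its products are as stated, with $\rho=(1+\kappa)(1+\lambda)$.

Since $u^Tp=-\alpha\xi_1+\kappa\beta^2$ and $u^Tu=\alpha^2+\beta^2$,

$$c^Tx-c^Tx^+=\frac{\alpha\xi_1+\kappa\alpha^2}{1+\kappa}\ge\frac{\alpha\xi_1}{1+\kappa}\cdot\frac{\lambda}{1+\lambda}=\frac{\xi_1\zeta_1}{\rho}.$$

In the same way, $u^Tr=\lambda\alpha^2-\beta\zeta_2$ gives

$$b^T\pi^+-b^T\pi=\frac{\beta\zeta_2+\lambda\beta^2}{1+\lambda}\ge\frac{\xi_2\zeta_2}{\rho}.$$

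The cost is that of recovering $\pi^+$ from $s^+$. ∎

The divisor $1+\lambda$ is the one in the dual update (3.2) of Anstreicher (1991), and $1+\kappa$ is its primal counterpart. We may now look for translates with good products and pay no further attention to the objectives.

## 4. RAISING THE SMALL PRODUCTS

Proposition 2.1 does not apply when some products are extremely small. We raise these first, using an approximate form of the strict complementarity theorem of Tucker (1956).

**PROPOSITION 4.1.** *Given $V\subseteq\mathbb R^N$, in an expected $\tilde O(Nw_N)$ operations one can find $p\in V$ and $r\in V^\perp$ with*

$$p_j,r_j\ge-\tfrac12,\quad \max\{p_j,r_j\}\ge8\quad\text{for all }j,\qquad \|p\|,\|r\|\le231N.$$

*Proof.* Apply Proposition 2.1 to $(e/2,e/2)$ with $\mu=100$, obtaining $(x,s)$. Let $p=x-e/2$ and $r=s-e/2$. Each product is at least 85, so $\max\{x_j,s_j\}>9$. From $p^Tr=0$ we get

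$$e^T(x+s)=2x^Ts+N/2\le230.5N.$$

This bounds the $\ell_1$ norms of $p$ and $r$ by $231N$. ∎

Suppose that $x_j=s_j=u_j\ge t>0$, and that we move by $tp$ and $tr$. Both coordinates stay positive. Since $(u_j+8t)(u_j-t/2)\ge(u_j+t)^2$,

$$u_j+t\le\sqrt{(u_j+tp_j)(u_j+tr_j)}\le u_j+231Nt. \tag{4.1}$$

One such move doubles a lower bound $t$ on the $u_j$. Computing it in all $N$ variables each time would be too expensive. However, a variable with $u_j\gg Nt$ is protected by the norm bound alone, and such variables can be compressed.

**PROPOSITION 4.2.** *Let $V\subseteq\mathbb R^N$ and $1\le k\le N$. In $O(Nw_N)$ operations one can find an integer $d\le\min\{k,N-k\}$, a subspace $V'\subseteq\mathbb R^{k+d}$ of codimension at most $m+1$, and a linear isometry $E:\mathbb R^{k+d}\to\mathbb R^N$ that fixes the first $k$ unit vectors, such that*

$$EV'\subseteq V,\qquad E(V'^\perp)\subseteq V^\perp.$$

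*Proof.* Let $\Pi$ be the orthogonal projection onto $V^\perp$, and identify $\mathbb R^k$ with the span of the first $k$ unit vectors. Put $Y=\Pi\mathbb R^k$ and $Z=\mathbb R^k+Y$. Then $Y\subseteq V^\perp$, $\dim Y\le\min\{k,m+1\}$, and $\Pi Z=Y$. If $z\in Z$ is orthogonal to $Y$, then $\|\Pi z\|^2=z^T\Pi z=0$, so $z\in V$.

Let the columns of $E$ complete the first $k$ unit vectors to an orthonormal basis of $Z$, and define $V'^\perp=E^TY$. Both inclusions follow.

For the cost, let $Q$ have orthonormal columns spanning $V^\perp$. A basis of $Y$ is obtained by applying $Q$ to a basis of the span of its first $k$ rows. The remaining columns of $E$ come from an orthonormal basis for the projection of $Y$ onto the last $N-k$ coordinates. All these matrices have at most $m+1$ columns, so (2.3) applies. ∎

We can now raise all products to a prescribed level, enlarging the compressed problem only as the level approaches further variables. Put $K=1000N$.

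**PROPOSITION 4.3.** *Let $x,s>0$ in $\mathbb R^N$, ordered so that $u=\sqrt{xs}$ is nondecreasing, and let $t^*>0$. One can find a positive translate $(\tilde x,\tilde s)$ such that $\tilde u=\sqrt{\tilde x\tilde s}$ satisfies*

$$\max\{u_j/2,\,t^*\}\le\tilde u_j\le u_j+Kt^*\qquad\text{for all }j. \tag{4.2}$$

*The expected number of operations is*

$$\tilde O\Big(Nw_N+\sum_jw_j\ln^+(t^*/u_j)\Big).$$

*Proof.* Throughout, $u_j$ denotes the initial value, and $u_{N+1}=\infty$. Set $t=u_1$, and run stages of sizes $k=1,2,4,\dots$, the last being of size $N$.

A stage begins by rescaling the current pair so that $x=s$, and applying Proposition 4.2 to the rescaled subspace. It accumulates displacements $\bar p\in V'$ and $\bar r\in V'^\perp$, initially zero. As long as

$$t<t^*\quad\text{and}\quad Kt\le u_{k+1}, \tag{4.3}$$

it performs the following round.

1. Let $D$ be diagonal of order $k+d$, with $D_{jj}=\sqrt{(x_j+\bar p_j)/(s_j+\bar r_j)}$ for $j\le k$, and $D_{jj}=1$ otherwise.
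2. Apply Proposition 4.1 to $D^{-1}V'$, obtaining $p$ and $r$.
3. Add $tDp$ to $\bar p$ and $tD^{-1}r$ to $\bar r$. Then double $t$.

The stage ends by adding $E\bar p$ to $x$ and $E\bar r$ to $s$, and undoing the rescaling. The result is a translate, by Proposition 4.2.

We show inductively that the pair represented after each round is positive, and that all its values $\sqrt{x_js_j}$ are at least the current $t$. For $j\le k$ this follows from (4.1), which also shows that the value increases.

Now let $j>k$. The last $d$ coordinates are not rescaled within a stage, and $E$ is an isometry. Hence a round at level $t$ moves each of $x_j,s_j$ by at most $231Nt$. The two are equal when the stage begins. So, while the sum of these bounds is less than their initial value, both stay positive, and their geometric mean changes by at most that sum.

If the latest round had level $t'$, the bounds from all rounds of all stages so far add to at most $462Nt'$. By (4.3), this is less than $u_j/2$. Thus positivity persists, and the current value is at least $u_j/2\ge2t'$. This completes the induction.

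The last stage ends with $t\ge t^*$, which gives the lower bounds in (4.2). The levels of all rounds add to less than $2t^*$, which gives the upper bound.

There are $O(\ln n)$ stages, and setting up and closing each costs $O(Nw_N)$. A round in the stage of size $k$ costs $\tilde O(kw_k)$. Let $k'$ be the size of the preceding stage, with $k'=0$ for the first. Every round of stage $k$ has $u_{k'+1}/K<t<t^*$. The stage therefore has

$$O\big(\ln n+\ln^+(t^*/u_{k'+1})\big)$$

rounds. Since $k\le2(k'+1)$, there are at least $k/4$ indices $j$ with $k/4\le j\le k'+1$. Each has $w_j\ge w_k/8$ and $u_j\le u_{k'+1}$. Consequently

$$kw_k\ln^+(t^*/u_{k'+1})\le32\sum_jw_j\ln^+(t^*/u_j).$$

Summing over the stages proves the cost bound. ∎

## 5. THE LONG STEP ALGORITHM

Given an interior pair, let $u=\sqrt{xs}$, $\mu=\Delta/n$, $N=n+2$ and $K=1000N$. Define $t_0$ and $t_1$ by

$$t_0=\sqrt\mu/K,\qquad \sum_{j=1}^n\ln^+(t_1/u_j)=3n.$$

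The number $t_1$ is unique, and is found by sorting $u$. One step consists of the following.

1. Form the lifted pair of Section 3.
2. Apply Proposition 4.3 to it with $t^*=\min\{t_0,t_1\}$.
3. If $t^*=t_0$, apply Proposition 2.1 to the result, with target $\mu/20$.
4. Return the pair given by Proposition 3.1.

**THEOREM 5.1.** *Suppose that neither objective is constant. From any interior pair, the step takes an expected $\tilde O(nw_n)=\tilde O(\min\{n^\omega,nm^\gamma\})$ operations. It returns an interior pair with $c^Tx^+<c^Tx$ and $b^T\pi^+>b^T\pi$, for which either*

*(a) $\Psi^+\le\Psi-n$, or*

*(b) $\Psi^+\le1/100$ and*

$$\Delta^+\le\min\big\{\Delta/10,\ \ 2n(c^Tx-c^Tx^+),\ \ 2n(b^T\pi^+-b^T\pi)\big\}.$$

*In particular, simultaneously for all $q\ge n+1$,*

$$G(x^+,s^+)\le G(x,s)-\min\{q-n,\,n\}.$$

*Proof.* Strict monotonicity follows from Proposition 3.1. By (3.2) and $t^*\le t_1$, the lifted pair satisfies

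$$\sum_{j=1}^{n+2}\ln^+\big(t^*/\sqrt{\hat v_j}\big)\le3n+n\ln\sqrt2+2(3n+\ln2)=O(n).$$

Part 2 of the step therefore costs $\tilde O(nw_n)$. By (3.2) and (4.2), its output satisfies

$$\max\{u_j/3,\,t^*\}\le\tilde u_j\le u_j+\sqrt\mu\qquad(j\le n).$$

Suppose first that $t^*=t_1<t_0$. The upper bounds give $\sum_{j\le n}\tilde u_j^2\le4\Delta$. The lower bounds give $\ln(\tilde u_j/u_j)\ge\ln^+(t_1/u_j)-\ln3$. Dividing all products by $\rho$ does not affect $\Psi$, so

$$\Psi^+-\Psi\le n\ln4-2(3n-n\ln3)<-n.$$

This is (a).

Suppose next that $t^*=t_0$. After part 2, all $n+2$ products lie in $[\mu/K^2,4n\mu]$, so Proposition 2.1 applies and costs $\tilde O(nw_n)$. Let $v$ be the resulting vector of products, and put $\mu'=\mu/20$. Then

$$\Psi^+=\min_{\theta>0}\sum_{j\le n}\phi(v_j/\theta)\le1/100,\qquad \Delta^+\le1.15\,n\mu'/\rho.$$

By Proposition 3.1, each objective improves by at least $0.85\mu'/\rho$. Since $\rho\ge1$, this proves (b).

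Finally, use (2.1). In case (a) the gap decreases, so $G$ falls by at least $n$. In case (b), $G$ falls by at least $(q-n)\ln10-1/100\ge q-n$. ∎

Case (b) quantifies the effect of monotonicity on the lower bound. However poor the old bound was, the new gap is at most $2n$ times the true error of the old primal solution. This inequality comes from the variable $\xi_1$, which was introduced only to enforce primal monotonicity.

For a starting pair $(x^0,s^0)$, let $\Delta_0$ and $\Psi_0$ be its gap and centrality measure. Let $\ell_1\ge\dots\ge\ell_n$ be its depths $\ln^+\big(\Delta_0/(nx_j^0s_j^0)\big)$, and put

$$\Gamma=\min\{\Delta_0,\ 2n(c^Tx^0-z^*),\ 2n(z^*-b^T\pi^0)\}.$$

**THEOREM 5.2.** *Suppose that neither objective is constant. Let $(x^0,s^0)$ be any interior pair, and let $\epsilon>0$.*

*(i) Repeating the step gives a gap of at most $\epsilon$ within $\Psi_0/n+2+\ln^+(\Gamma/\epsilon)$ iterations.*

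*(ii) If the first step uses $t^*=t_0$, then $2+\ln^+(\Gamma/\epsilon)$ iterations suffice. The expected total number of operations is then*

$$\tilde O\Big(\sum_{j=1}^nw_j\ell_j+nw_n\big(1+\ln^+(\Gamma/\epsilon)\big)\Big). \tag{5.1}$$

*In both cases every iteration strictly improves both objectives.*

*Proof.* Since $\Psi\ge0$, at most $\Psi_0/n$ steps of type (a) precede the first of type (b). By monotonicity and weak duality, that step leaves a gap of at most $\Gamma$. Afterwards $\Psi\le1/100$, so (a) cannot recur, and each step divides the gap by at least 10. This proves (i).

The proof of (b) used only $t^*=t_0$, so in (ii) the first step is of type (b). By (3.2), the numbers $\ln^+(t_0/\sqrt{\hat v_j})$, in decreasing order, are bounded termwise by $\ell_1,\ell_1,\ell_1,\ell_2,\dots,\ell_n$. Since $w_{j+2}=O(w_j)$, Proposition 4.3 and Theorem 5.1 give (5.1). ∎

To compare with Anstreicher (1991), take $q=n+\sqrt n$, $G(x^0,s^0)=O(\sqrt nL)$, and $\epsilon=2^{-L}<\Delta_0$. Then (2.1) gives $\Psi_0=O(\sqrt nL)$ and $\ln\Delta_0\le O(L)$. Hence $O(L)$ iterations and an expected $\tilde O(n^\omega L)$ operations suffice. The same bounds hold under the weaker assumptions $\Psi_0=O(nL)$ and $\Delta_0\le2^{O(L)}$. In general, $\sum_j\ell_j\le\Psi_0+n$.

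The dual starting solution can be replaced by bounds on the variables. The next two results assume neither a dual interior point nor a bounded optimal set.

**COROLLARY 5.3.** *Let $x^0>0$ be feasible for LP, let $U\ge x^0$, and order the variables so that $U_j/x_j^0$ is nonincreasing. Put $C=\max_j|c_j|U_j$, and let $0<\epsilon<1$. One can compute a sequence of feasible solutions, starting at $x^0$ and with strictly decreasing objective values, whose last member satisfies $c^Tx\le c^Tx'+\epsilon C$ for every feasible $x'\le U$. All members satisfy $\sum_jx_j/U_j\le n+1$. The expected cost is*

$$\tilde O\Big(\sum_jw_j\ln(U_j/x_j^0)+nw_n\ln(2/\epsilon)\Big).$$

*Proof.* Append the equation $\sum_jx_j/U_j+x_{n+1}=n+1$, with $x_{n+1}\ge0$. It excludes no feasible $x'\le U$, and neither objective of the enlarged problem is constant.

Give the new equation the multiplier $-2C$, and the others the multiplier zero. Then $C/U_j\le s_j\le3C/U_j$ for $j\le n$, while $s_{n+1}=2C$ and $x^0_{n+1}\ge1$. The mean product is at most $3C$. Thus variable $j\le n$ has depth at most $\ln(3U_j/x_j^0)$, and the new variable has depth at most $\ln(3/2)$. Apply Theorem 5.2(ii) with tolerance $\epsilon C$. ∎

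**COROLLARY 5.4.** *Suppose that LP is scaled so that it has an optimal solution $x^*\le e$. Let $0<\delta_1\le\dots\le\delta_n\le1$ and $0<\epsilon<1$. Without any starting point, one can find $x$ with*

$$Ax=b,\qquad x_j\ge-\delta_j\ \text{ for all }j,\qquad c^Tx\le z^*+\epsilon\|c\|_\infty$$

*in an expected $\tilde O\big(\sum_jw_j\ln(1/\delta_j)+nw_n\ln(2/\epsilon)\big)$ operations.*

*Proof.* First maximize $t$ subject to $Ay=tb$, $y\ge-\delta/3$ and $-1\le t\le1$. This is a standard form problem in the variables $y+\delta/3$, $1+t$ and $1-t$. The point $(y,t)=(0,0)$ is interior. The point $(x^*,1)$ is feasible and has all these variables at most 2.

Corollary 5.3, with $U=2e$ and tolerance $1/4$, gives $t\ge1/2$ and $\|y\|_1=O(n)$. Hence $x^1=y/t$ satisfies $Ax^1=b$ and $\delta/3\le x^1+\delta\le Re$, for some $R=O(n)$ with $R\ge2$.

Now apply Corollary 5.3 to LP with lower bounds $-\delta$, in the variables $x+\delta$. Start at $x^1+\delta$, and use $U=Re$ and tolerance $\epsilon/R$. Comparison with $x^*+\delta\le U$ gives the objective bound. In both applications the ratio for variable $j$ is $O(n/\delta_j)$, which gives the cost. ∎

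With equal tolerances, Corollary 5.4 recovers the known cost of about $n^\omega$ per digit. If only $k$ bounds must hold to a higher precision, each extra digit costs $\tilde O(k^\omega)$.

Randomness enters only through (S). With the solver of van den Brand (2020) in its place, all the results hold deterministically for $\omega=2.372$ and $w_k=k^{\omega-1}$.
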